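# Two-Sided and Horizon-Free Certificates for Policy Reuse in Inverse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An inverse learner whose data keep changing must decide whether a stored policy is still accurate. The recent CoRoute certificate gives an upper bound, for deterministic two-terminal subgraphs, on the loss from reuse and on both Kullback–Leibler (KL) divergences between the stored and newly optimal path laws. We show that this bound, even when optimized, can diverge while all three quantities tend to zero. We replace it by a separate interval for each quantity. The intervals allow stochastic dynamics and arbitrary entry flows, come from inequalities that include the CoRoute theorem, and can be made to shrink to the true values. Our main accuracy result needs one linear solve with a cached matrix. When the resulting step has small scaled size $\epsilon$, the loss is certified to relative error $O(\epsilon^2)$. On a deterministic graph with $N$ states, both path KLs are certified to relative error $O(N\epsilon)$, however long the trajectories are. For changes of incoming flow, we also replace mean path exposure in the KL bound by the number of states, with a sharp constant when exposures are equal.

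## 1 Introduction

When demonstrations have gaps, inverse reinforcement learning (IRL) repeatedly imputes edge counts and fits a policy to them. Keeping part of an earlier fit saves work, provided that the resulting error can be checked. CoRoute (Anonymous, 2026, Theorem 4.1) supplies such a check. From a cached flow and a vector of state values it computes one number, which bounds both the fitting loss and the sum of the two path KLs.

That theorem is sharp in the worst case, but it can be far from the truth on a given problem, for two reasons. First, it discards the curvature of the policy entropy, so it can overstate the loss without limit. Second, it controls path divergence through the loss. On a cyclic graph the loss can grow with the expected horizon while the path divergences stay bounded, so even the exact loss would be a poor bound. This leads to our question: *Can a reuse certificate be guaranteed to be close to the errors it bounds, without refitting and uniformly in the horizon?*

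We give a positive answer under a smallness condition that the learner can check. There are two ideas. The first is to add a multiple of a path divergence to the objective before applying duality, which separates that divergence from the loss. The second is that a deterministic flow splits into simple paths and cycles, and each cycle can be rescaled without breaking conservation. Errors can then be charged to the length of a simple path instead of the length of a trajectory.

We prove the following.

- **Main result: a two-sided certificate with guaranteed accuracy.** We enclose the loss and each path KL for stochastic dynamics and any set of entries (Theorem 4.1). For small changes, one linear solve makes the loss interval nearly exact. On deterministic graphs it does the same for both KL intervals, with no dependence on the horizon (Theorem 4.2).
- **Horizon-free bounds without a solve.** On deterministic graphs, a Dirichlet form bounds both KLs after joint changes of any size (Theorem 5.1). For changes of inflow, the cached flow is not even needed (Theorem 5.2).
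- **Separations and sharpness.** The gains over CoRoute are unbounded at every fixed regularization level. The dependence on graph size in Theorems 5.1 and 5.2 cannot be improved (Section 6).

Sections 2–3 set up the objective and its divergences. Section 4 states the main result, and Section 5 gives the bounds that need no solve. All proofs are in the appendices.

## 2 Problem Setup: Fitting Flows on an Absorbing MDP

A *module* has a finite set $S$ of nonterminal states, an exit $\dagger$, and a finite set $E$ of actions, called edges. Edge $e$ is available at its tail $s_e$ and leads to state $t$ with probability $p(t\mid e)$. The module is *deterministic* if each edge has a single successor $t_e$.

The *inflow* is a vector $b\ge0$ on $S$, with throughput $z=\sum_sb_s>0$. We assume that every state is reachable from the support of $b$ and can reach $\dagger$. Cycles, several entries and internal origins are allowed, and several exits are merged into $\dagger$. In particular, an entire network is a module.

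For a potential $h:S\to\mathbb R$, with $h(\dagger)=0$, put
$$(Dh)_e=h(s_e)-\sum_tp(t\mid e)h(t).$$
A flow $f\ge0$ is *feasible* if $D^\top f=b$. Write $f_s=\sum_{e:s_e=s}f_e$ and $\pi_f(e)=f_e/f_{s_e}$. Let $P_f$ be the law of the complete trajectory of $\pi_f$, started from $b/z$.

Fix exposures $\ell_e>0$ and regularization $\lambda>0$, and let $k_e=\ell_e/\lambda$. Given positive counts $c$, the fitting objective of CoRoute, a flow form of IQ-Learn (Garg et al., 2021), is
$$J(f)=\sum_ek_eD_{\rm g}(f_e\|c_e)+\sum_ef_e\log\pi_f(e),\qquad D_{\rm g}(a\|p)=a\log\frac ap-a+p,\tag{1}$$
where zero flows contribute no entropy. We use the notation
$$\mathfrak e(t)=e^{-t}-1+t,\qquad \kappa=1+k_{\min},\qquad \Gamma=\frac{1+k_{\max}}{k_{\min}}=\frac{\lambda+\ell_{\max}}{\ell_{\min}}.$$

In a deterministic module, $N\le|S|$ is the largest number of edges in a simple cycle or a simple path to $\dagger$. We call a constant *horizon-free* if it does not depend on the expected trajectory length, which can be arbitrarily large even for $N=1$.

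## 3 From the fitting objective to path divergences

For $f\ge0$ and $g>0$, not necessarily feasible, define
$$I(f\|g)=\sum_eD_{\rm g}(f_e\|g_e),\quad A(f\|g)=\sum_ek_eD_{\rm g}(f_e\|g_e),\quad K(f\|g)=\sum_ef_e\log\frac{\pi_f(e)}{\pi_g(e)}.\tag{2}$$
The Bregman divergences of the two sums in (1) are $A$ and $K$, so that of $J$ is $B=A+K$. For a positive state function $m$, let $mg$ be the flow with entries $m_{s_e}g_e$. It has the same policy as $g$. The next lemma collects standard facts.

**Lemma 3.1 (Flows, policies and paths).**

*(i) For every such $m$,*
$$I(f\|mg)=K(f\|g)+\sum_sD_{\rm g}(f_s\|m_sg_s).\tag{3}$$
*Consequently*
$$0\le K\le I,\qquad \kappa K\le B,\qquad k_{\min}I\le B\le(1+k_{\max})I.\tag{4}$$

*(ii) If $f>0$ is feasible, then $K(f\|g)=z\,\mathrm{KL}(P_f\|P_g)$.*

*(iii) $J$ has a unique feasible minimizer $f^*$. It is positive, and $\nabla J(f^*)=-Dh^*$ for a unique $h^*$. Every feasible $f$ satisfies $J(f)-J(f^*)=B(f\|f^*)$.*

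## 4 Main result: two-sided certificates under joint changes

### 4.1 The quantities to be certified

Let $\pi_0$ be any cached policy with full support. It need not be optimal for an earlier problem. The counts $c$ and inflow $b$ are the new ones, and $w$ is the feasible flow of $\pi_0$. With a single entry, $w$ is the cached unit flow multiplied by $z$. In general it is a fixed linear function of $b$. With $P_0=P_w$ and $P_1=P_{f^*}$, we want to know
$$\mathcal E=J(w)-J(f^*),\qquad K_{01}=z\,\mathrm{KL}(P_0\|P_1),\qquad K_{10}=z\,\mathrm{KL}(P_1\|P_0).\tag{5}$$

A potential $h$ defines the residual $x=\nabla J(w)+Dh$, that is,
$$x_e=k_e\log(w_e/c_e)+\log\pi_0(e)+(Dh)_e.$$
For deterministic two-terminal modules, the CoRoute theorem, multiplied by $z$, states that
$$\mathcal E+K_{10}\le\Psi(h):=\sum_ek_ew_e\,\mathfrak e(x_e/k_e),\qquad \mathcal E-K_{01}\ge0.\tag{6}$$

### 4.2 An interval for each quantity

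Fix a real number $\tau<\kappa$. At each state let $\sigma_s$ solve
$$\sum_{e:s_e=s}\pi_0(e)\exp\Big(-\frac{x_e+k_e\sigma_s}{k_e+1-\tau}\Big)=1.\tag{7}$$
The left side decreases strictly from $\infty$ to $0$, so there is exactly one root. It is a scaled log-sum-exp when the edges at $s$ have equal exposure. Define
$$\tilde f^\tau_e=w_e\exp\Big(\sigma_{s_e}-\frac{x_e+k_e\sigma_{s_e}}{k_e+1-\tau}\Big),\qquad \Phi_\tau(h)=\sum_e\big[w_ex_e+k_e(\tilde f^\tau_e-w_e)\big].\tag{8}$$
For a positive feasible flow $u\ge(\tau/\kappa)w$, define
$$\Xi_\tau(u)=J(w)-J(u)-\tau K(w\|u)-\kappa K\big(u-\tfrac\tau\kappa w\,\big\|\,u\big).\tag{9}$$
Both expressions are evaluated state by state from known data. We call $(h,u)$ a *witness*.

**Theorem 4.1 (A complete reuse certificate).** *The following hold in every module.*

*(i) Validity. For all $\tau$, $h$ and $u$ as above,*
$$\boxed{\ \mathcal E+\tau K_{10}\le\Phi_\tau(h),\qquad \mathcal E-\tau K_{01}\ge\Xi_\tau(u).\ }\tag{10}$$
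*Hence, for $0<\tau<\kappa$,*
$$\mathcal E\in[\Xi_0,\Phi_0],\quad K_{10}\in\Big[\frac{\Xi_0-\Phi_{-\tau}}\tau,\frac{\Phi_\tau-\Xi_0}\tau\Big],\quad K_{01}\in\Big[\frac{\Xi_{-\tau}-\Phi_0}\tau,\frac{\Phi_0-\Xi_\tau}\tau\Big].\tag{11}$$

*(ii) Comparison. The case $\tau=1$, $u=w$ of (10) is (6). For every $h$ we have $\Phi_0(h)\le\Psi(h)$, strictly unless $x_e/k_e$ is constant over the edges of each state. Moreover $\kappa K_{01}\le\mathcal E$, and*
$$K_{01}+K_{10}\le\frac1{2+k_{\min}}\sum_ek_ew_e\,\mathfrak e(2x_e/k_e).\tag{12}$$

*(iii) Completeness. At the witness $(h^*,f^*)$, the first interval in (11) is a point, and the other two have width $O(\tau)$ as $\tau\downarrow0$.*

By (ii), the bound on $K_{01}$ in (6) is too large by a factor of at least $1+\ell_{\min}/\lambda$ on every instance. For fixed $w\ne c$ and $h$, the value $\Psi(h)$ diverges in the likelihood limit $\lambda\to0$, whereas (12) stays bounded.

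### 4.3 Accuracy after one linear solve

Part (iii) uses the new optimum, which a reuse test should avoid computing. We now construct accurate witnesses without it. For an edge function $y$, let $\bar y_s=\sum_{e:s_e=s}\pi_0(e)y_e$. Solve the Newton system
$$(1+k_e)y_e-\bar y_{s_e}+(Dh)_e=-\nabla J(w)_e,\qquad D^\top(wy)=0,\tag{13}$$
where products of edge vectors are entrywise. The solution $(y,h)$ is unique. The left sides do not involve $c$, and rescaling $w$ does not change the constraint. For a two-terminal module, one factorization therefore serves all later counts and throughputs. Set
$$\epsilon=\sqrt\Gamma\,\|y\|_\infty.$$
If $\epsilon=0$, the cache is optimal.

In a deterministic module we also store a flow decomposition $w=\sum_\gamma\mu_\gamma\mathbf 1_\gamma$ (Ahuja et al., 1993, Chapter 3). Here $\mu_\gamma>0$, each $\gamma$ is a simple cycle or a simple path to $\dagger$, and the paths starting at $s$ have total weight $b_s$. At most $|E|+|S|$ terms are needed. The *cycle-corrected flow*
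$$u'=w(1+y)+\sum_{\text{cycles }\gamma}\mu_\gamma\Big(\min_{e\in\gamma}\mathfrak e(-y_e)\Big)\mathbf 1_\gamma\tag{14}$$
is feasible and takes $O(N|E|)$ operations to form.

**Theorem 4.2 (Horizon-free relative accuracy).** *Let $(y,h)$ solve (13), with $\epsilon>0$.*

*(a) In any module, suppose $\epsilon\le1/4$. Use the witness $(h,w(1+y))$ and $\tau=\epsilon\kappa$. The loss interval in (11) has width at most $6\epsilon^2\mathcal E$. Each KL interval has width at most $55\,\epsilon\,\mathcal E/\kappa$.*

*(b) In a deterministic module, suppose $N\epsilon\le1/10$. Use the witness $(h,u')$ and $\tau=N\epsilon\kappa$. Each KL interval has width at most $CN\epsilon$ times its upper endpoint, for an absolute constant $C$.*

Thus, when $CN\epsilon\le1/2$, both endpoints are within a factor $1\pm2CN\epsilon$ of the true divergence. The constants do not depend on the counts, on the smallest action probability or on the expected path length. The intervals remain valid when $\epsilon$ is large, provided the witness is admissible. Only the guarantee on their width needs $\epsilon$ to be small.

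**Why the intervals are narrow.** The function $J-\tau K(\cdot\|w)$ is convex for $\tau<\kappa$, and $\Phi_\tau$ is its duality gap at $w$. Using both signs of $\tau$ isolates $K_{10}$. Writing $u$ as a multiple of $w$ plus a remainder isolates $K_{01}$. A Newton step leaves a gap of order $\epsilon^2\mathcal E$, which can still be much larger than either divergence. The correction (14) removes the part of the second-order error that is constant around cycles. What remains is controlled by the variation of $y$ along trajectories, and time reversal identifies that variation with the change in policy.

## 5 Consequences for reuse without a linear solve

### 5.1 Joint changes of any size

Let the module be deterministic. For an edge function $g$ and a function $G$ on $S\cup\{\dagger\}$, define the Dirichlet form
$$\mathcal D(g,G)=\sum_ew_e\big[(g_e-G_{s_e})^2+(g_e-G_{t_e})^2\big]+\sum_sb_s(G_s-G_\dagger)^2.\tag{15}$$
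Given any $h$, evaluate (7)–(8) at $\tau=0$ and put
$$r_e=\tilde f^0_e/w_e,\quad m_s=e^{\sigma_s},\quad m_\dagger=1,\quad R=\max_e|\log r_e|,\quad V(h)=\mathcal D(\sqrt r,\sqrt m).$$
Like $\Psi(h)$, the number $V(h)$ needs only the cache, the new problem and a potential.

**Theorem 5.1 (A Dirichlet certificate).** *In a deterministic module, every $h$ satisfies*
$$K_{10}\le3(2+R)^2\,\Gamma N^2\,V(h),\qquad K_{01}\le12e^R(2+R)^2\,\Gamma N^2\,V(h).\tag{16}$$
*Conversely, $V(h^*)\le2K_{10}$.*

For example, suppose the cache was an exact fit, the inflow is unchanged, and the counts leaving each state $s$ are multiplied by $e^{\phi_s}$. The old optimal potential gives $x_e=-k_e\phi_{s_e}$, so $r_e=m_{s_e}=e^{\phi_{s_e}}$. A cycle on which $\phi$ is constant then contributes nothing to $V$, however often it is traversed. In $\Psi$ it is charged at every traversal.

### 5.2 Changes of inflow

**Theorem 5.2 (A sharp bound from graph size).** *In a deterministic module, let $f^0$ and $f^1$ be optimal for the same counts and for inflows $b^0$ and $b^1$ with the same support. Then*
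$$\boxed{\ K(f^1\|f^0)\le\frac{\lambda+\ell_{\max}}{\lambda+\ell_{\min}}\;N\sum_{s:\,b^0_s>0}D_{\rm g}(b^1_s\|b^0_s),\ }\tag{17}$$
*and the same holds with $0$ and $1$ exchanged.*

With one entry and equal exposures, a throughput change from $z_0$ to $z$ therefore gives
$$\mathrm{KL}(P_0\|P_1)+\mathrm{KL}(P_1\|P_0)\le N\,\frac{(z-z_0)^2}{zz_0}\tag{18}$$
for all counts and all $\lambda$. CoRoute's mean-exposure argument bounds the same sum by $(L/\lambda)\,D_{\rm g}(z\|z_0)/z$, where $L$ is the cached mean path exposure. The factor $L/\lambda$ is unbounded on a fixed cyclic graph.

### 5.3 Using the certificates

A learner can first try the bounds that need no solve, and then evaluate (11) after solving (13). An upper endpoint within budget justifies reuse. A lower endpoint above budget proves that the cache misses it, a conclusion that (6) cannot supply.

The certificate also accounts for rerouting outside the reused region. Freeze the policy on an arbitrary set $U$ of states of a network, and let $w>0$ minimize $J$ subject to that linear constraint. The Lagrange conditions give a potential with $x_e=0$ whenever $s_e\notin U$. Then only states in $U$ contribute to $\Phi_\tau$, yet (10) compares with a refit of the entire network.

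## 6 Separations and sharpness

The examples are analytic. The *loop chain* has states $1,\dots,N$ and entry $1$. Each state has a self-loop and an edge to the next state, the last of which leads to $\dagger$. All exposures are equal. Adding a forced entry edge turns it into a two-terminal module in the sense of CoRoute, without changing (5) or $\min_h\Psi$.

**Proposition 6.1.** *Fix any $\lambda>0$.*

*(i) On the one-state chain, $\min_h\Psi(h)$ can tend to infinity while $\mathcal E$, $K_{01}$ and $K_{10}$ tend to zero.*

*(ii) On the same chain with $z=1$, let the cache be optimal for loop count $M$, and change that count to $Me^\phi$ with $\phi\ne0$. As $M\to\infty$, both $\mathcal E$ and $\min_h\Psi$ diverge, while $K_{01}\to\mathfrak e(\phi)$ and $K_{10}\to\mathfrak e(-\phi)$. Throughout, $\epsilon\le\sqrt\Gamma|\phi|$.*

*(iii) The order $N^2$ in the first bound of (16) is necessary, even for $R\le1$.*

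*(iv) With equal exposures, the coefficient $N$ in (17) and (18) cannot be lowered, for any $N$ and any $z\ne z_0$.*

*(v) With stochastic dynamics, the left side of (18) is unbounded for one state and any fixed $z\ne z_0$.*

In family (ii), Theorem 4.2 certifies both KLs to relative error $O(|\phi|)$ for small $\phi$, uniformly in $M$. Any bound that passes through the loss is off by an unbounded factor there.

## 7 Related work

The closest work is CoRoute (Anonymous, 2026). The objective, the reuse question, the use of policy-preserving potentials and the repeated-loop example are taken from it. Our loss interval is an ordinary duality bracket, and for deterministic graphs its exactness also follows from CoRoute's Theorem G.1. What we add are the separate KL intervals, the guarantees on their width, and the horizon-free bounds.

Suboptimality in regularized MDPs is related to Bregman divergence by O'Donoghue (2022). Ju & Lan (2024) bound the value gap from both sides, using a factor $(1-\gamma)^{-1}$ for discount $\gamma$. Schlaginhaufen & Kamgarpour (2026) show, in finite horizon, that both trajectory KLs are locally comparable to a squared Hessian norm. Their neighbourhood depends on an almost-sure bound on cumulative advantage, which our cyclic examples lack. Eckstein & Nutz (2022) treat stability in entropic transport, and Fosgerau & Sørensen (2026) treat duality and sensitivity for edge-separable route choice. Huh (2026) turns value brackets into policy regions for portfolio problems.

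Several of our tools are classical. Gap identities go back to Prager & Synge (1947); see Gazca-Orozco (2026) for a Bregman form. Bounding an output by adding it to an energy with both signs is a finite-element technique (Paraschivoiu et al., 1997). Bas-Serrano et al. (2021) dualize a sum of relative and conditional entropies, as (7) does. Theorem 4.2(a) is in the spirit of self-concordant analysis (Bach, 2010). Cycle decompositions give sector conditions for Markov chains with constants depending only on the number of states (Landim & Xu, 2016), and Lemma C.2 uses the same mechanism.

## 8 Discussion and conclusion

The loss and the two path divergences from policy reuse can be certified separately and from both sides. On deterministic graphs, small changes are certified almost exactly by one cached linear solve, whatever the horizon.

The results have limits. The width guarantees need the computed condition on $\epsilon$, and we have not optimized the constants: the proof gives $C=4000$. Under stochastic dynamics, the KL widths are bounded relative to $\mathcal E/\kappa$ and not to the divergences themselves. Everything concerns the tabular objective (1) in exact arithmetic, and we report no timing experiments.

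## References

R. K. Ahuja, T. L. Magnanti, and J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

Anonymous. CoRoute: Certified inverse learning from incomplete trajectories. Under review at ICLR 2027, 2026.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

J. Bas-Serrano, S. Curi, A. Krause, and G. Neu. Logistic Q-learning. *AISTATS*, 2021.

L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4, 1998.

S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM Journal on Mathematical Analysis*, 54, 2022.

M. Fosgerau and J. R.-V. Sørensen. Convex duality in perturbed utility route choice. arXiv:2604.20220, 2026.

D. Garg et al. IQ-Learn: Inverse soft-Q learning for imitation. *NeurIPS*, 2021.

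P. A. Gazca-Orozco. Bregman divergences and error control via convex duality. arXiv:2606.05088, 2026.

J. Huh. From value bounds to policy-distance and active-face certificates: Same-grid duality for constrained dynamic portfolios. arXiv:2608.05901, 2026.

C. Ju and G. Lan. Strongly-polynomial time and validation analysis of policy gradient methods. arXiv:2409.19437, 2024.

C. Landim and T. Xu. Metastability of finite state Markov chains: a recursive procedure to identify slow variables for model reduction. *ALEA*, 2016. arXiv:1512.06597.

B. O'Donoghue. On the connection between Bregman divergence and value in regularized Markov decision processes. arXiv:2210.12160, 2022.

M. Paraschivoiu, J. Peraire, and A. T. Patera. A posteriori finite element bounds for linear-functional outputs of elliptic partial differential equations. *Computer Methods in Applied Mechanics and Engineering*, 150, 1997.

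W. Prager and J. L. Synge. Approximations in elasticity based on the concept of function space. *Quarterly of Applied Mathematics*, 5, 1947.

A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

## Guide to the appendices

Appendix A contains preliminaries. Appendices B and C prove the two theorems of Section 4. Appendix D proves the results of Section 5, and Appendix E verifies the examples.

## A Flow identities and scalar inequalities

**Proof of Lemma 3.1.** (i) Substitute $f_e=f_{s_e}\pi_f(e)$ and $g_e=g_{s_e}\pi_g(e)$ into $I$ to get (3). The quantity $K$ is a nonnegative combination of action KLs, and (3) with $m=1$ gives $K\le I$. The rest of (4) follows from $k_{\min}I\le A\le k_{\max}I$.

(ii) Under a full-support policy the exit is reachable from every state, so the transient transition matrix $P$ has spectral radius below one. Feasibility reads $(f_s)_s=b+P^\top(f_s)_s$, whose only solution is $z$ times the vector of expected visits. Transition probabilities cancel in the likelihood ratio of two policies, and taking expectations proves the claim.

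(iii) Any full-support policy gives a positive feasible flow $g$. The first sum in (1) is strictly convex and superlinear. The second is convex and at least $-\log|E|\sum_ef_e$. So a unique minimizer exists.

Suppose it has a zero coordinate, and move a fraction $t$ toward $g$. Each zero coordinate changes the first sum by $k_eg_e\,t\log t+O(t)$. By convexity, all other terms increase by at most $O(t)$. This contradicts minimality for small $t$, so $f^*>0$.

The Lagrange conditions now give $h^*$. It is unique because $Dh=0$ implies $h=Ph$, hence $h=0$. Finally, $\langle\nabla J(f^*),f-f^*\rangle=0$ for feasible $f$. ∎

**Scalar inequalities.** Let $a\ge0$ and $p,q,\beta>0$.

- **(S1)** $\max_{a\ge0}\{-x(a-p)-\beta D_{\rm g}(a\|p)\}=\beta p\,\mathfrak e(x/\beta)$.
- **(S2)** For $a>0$, $D_{\rm g}(a\|p)=\int_p^a(a-t)\,dt/t$ lies between $\frac{(a-p)^2}{2\max(a,p)}$ and $\frac{(a-p)^2}{2\min(a,p)}$. Also $\mathfrak e(t)\le\frac34t^2$ for $|t|\le1$.
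- **(S3)** $(\sqrt a-\sqrt p)^2\le D_{\rm g}(a\|p)\le(2+\log^+(a/p))(\sqrt a-\sqrt p)^2$.
- **(S4)** If $\beta\ge2+\log^+(q/p)$, then $D_{\rm g}(a\|p)\le(1+\beta)D_{\rm g}(a\|q)+2D_{\rm g}(q\|p)$.

The first two are elementary calculus. Inequality (S3) is a known comparison (Birgé & Massart, 1998). Its left side follows from $\log t\ge1-1/t$ at $t=\sqrt{a/p}$. Its right side follows by Taylor expansion at $1$ of $2t^2\log t-t^2+1$, whose second derivative is $4+4\log t$.

For (S4), put $t=\log(q/p)$. Then
$$D_{\rm g}(a\|p)=D_{\rm g}(a\|q)+D_{\rm g}(q\|p)+(a-q)t,\qquad D_{\rm g}(q\|p)=q\,\mathfrak e(t).$$
By (S1), it suffices to show $\beta\mathfrak e(-t/\beta)\le\mathfrak e(t)$. For $t\le0$, the number $t^2/2$ lies between the two sides. For $0\le t\le\beta-2$,
$$\beta\mathfrak e(-t/\beta)\le t^2/\beta\le t^2/(2+t)\le\mathfrak e(t).$$
The last step holds because $(2+t)e^{-t}-2+t$ vanishes at $0$ and is increasing.

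## B Proof of the complete certificate

We prove Theorem 4.1 by computing the slack in each inequality.

**Step 1: the dual inequality.** Let $J_\tau=J-\tau K(\cdot\|w)$. Its Bregman divergence is $B_\tau=B-\tau K$, which is nonnegative by (4). Write $\tilde f=\tilde f^\tau$. Equations (7)–(8) give $\tilde f_s=e^{\sigma_s}w_s$ and
$$k_e\log\frac{\tilde f_e}{w_e}+(1-\tau)\log\frac{\pi_{\tilde f}(e)}{\pi_0(e)}=-x_e.$$
Hence $\nabla J_\tau(\tilde f)=\nabla J(w)-x=-Dh$. Multiplying the display by $w_e$ and summing also gives $\Phi_\tau(h)=B_\tau(w\|\tilde f)$. Therefore
$$B_\tau(f\|\tilde f)=J_\tau(f)+\langle Dh,f\rangle+\text{constant}\qquad(f\ge0).\tag{19}$$
The term $\langle Dh,f\rangle$ is constant on feasible flows. So every feasible $f$ satisfies
$$\Phi_\tau(h)=J(w)-J(f)+\tau K(f\|w)+B_\tau(f\|\tilde f).\tag{20}$$
Taking $f=f^*$ proves the first inequality in (10).

**Step 2: the primal inequality.** Let $\alpha$ be real with $v=u-\alpha w\ge0$. For any $g>0$, split $K(u\|g)=\langle\alpha w+v,\log(\pi_u/\pi_g)\rangle$ to obtain
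$$K(u\|g)=\alpha\big[K(w\|g)-K(w\|u)\big]+K(v\|g)-K(v\|u).\tag{21}$$
By Lemma 3.1,
$$\mathcal E=J(w)-J(u)+B(u\|f^*)\ge J(w)-J(u)+\kappa K(u\|f^*).$$
Insert (21) with $g=f^*$ and $\alpha=\tau/\kappa$, and drop $K(v\|f^*)\ge0$. This proves the second inequality in (10). The intervals (11) combine (10) at $0$, $\tau$ and $-\tau$.

**Step 3: comparison.** The function (19) has minimum zero, attained at $\tilde f$. Expanding it around any $g>0$ gives
$$B_\tau(g\|\tilde f)=\max_{f\ge0}\big\{-\langle\nabla J_\tau(g)+Dh,f-g\rangle-B_\tau(f\|g)\big\}.\tag{22}$$
In particular $\Phi_\tau(h)=\max_{f\ge0}\{-\langle x,f-w\rangle-B_\tau(f\|w)\}$. Since $B_1=A$, (S1) gives $\Phi_1=\Psi$. Also $\Xi_1(w)=0$.

Substituting $f=\tilde f^0$ in the formula for $\Phi_1$ gives $\Psi\ge\Phi_0+K(\tilde f^0\|w)$. The last term vanishes only if $x_e=-k_e\sigma_{s_e}$ for all $e$.

Next, $\mathcal E=B(w\|f^*)\ge\kappa K_{01}$. For $\tau=1+k_{\min}/2$, (4) gives $B_\tau\ge A/2$, so $\Phi_\tau\le\frac12\sum_ek_ew_e\mathfrak e(2x_e/k_e)$ by (S1). Since $\tau(K_{01}+K_{10})\le\mathcal E+\tau K_{10}$, this proves (12).

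**Step 4: completeness.** At $h^*$ we have $\nabla J(\tilde f^0)=\nabla J(f^*)$, so $\tilde f^0=f^*$ by strict convexity. The roots of (7) are smooth in $\tau$, so $\tilde f^\tau=f^*+O(\tau)$. Equation (20) now gives $\Phi_\tau(h^*)=\mathcal E+\tau K_{10}+O(\tau^2)$. Equation (9) gives $\Xi_\tau(f^*)=\mathcal E-\tau K_{01}+O(\tau^2)$. ∎

## C Proof of the accuracy theorem

We first bound the widths for a general witness near the cache, and then apply that bound twice. For an edge function $y$, write
$$d_e=y_e-\bar y_{s_e},\qquad q_s=\sum_{e:s_e=s}\pi_0(e)d_e^2,\qquad q(y)=\sum_sw_sq_s,\qquad\|y\|_w^2=\sum_ew_ey_e^2.$$
Then $\sqrt{q(\cdot)}$ is a seminorm, $q(y)\le\|y\|_w^2$, and $q_s\le\|y\|_\infty^2$.

### C.1 Widths for a nearby witness

**Lemma C.1.** *Let $u=w(1+y)$ be feasible, with $\Gamma\|y\|_\infty^2\le1/16$. Suppose $\xi=\nabla J(u)+Dh$ satisfies $|\xi_e|\le k_e/2$ for all $e$. Put $\delta=\sum_ew_e\xi_e^2/k_e$ and $q=q(y)$. Then the loss interval has width at most $\delta$. For $\tau=\alpha\kappa$ with $0<\alpha\le1/4$, each KL interval has width at most*
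$$\frac{4\delta}{\alpha\kappa}+11\alpha q$$
*and upper endpoint at least $q/4$.*

*Proof.* Since $\Gamma>1$, we have $|y_e|\le1/4$. For now let $|\alpha|\le1/4$ have either sign, and put $a=\log(\pi_u/\pi_0)$. By (20) and (22),
$$\Delta_\tau:=\Phi_\tau-\Xi_0-\tau K(u\|w)=\max_{f\ge0}\big\{-\langle\xi-\tau a,f-u\rangle-B_\tau(f\|u)\big\}\ge0.$$
At $\tau=0$, the inequality $B\ge A$ and (S1)–(S2) give $\Delta_0\le\frac34\cdot\frac54\delta\le\delta$. This is the claim about the loss.

In general, (3)–(4) give
$$B_\tau(f\|u)\ge\tfrac34B(f\|u)\ge\tfrac12A(f\|u)+\tfrac\kappa4K(f\|u)+\tfrac{k_{\min}}4\sum_sD_{\rm g}(f_s\|u_s).$$
Pair $\xi$ with the first term. By (S1)–(S2), it contributes at most $\frac12\sum_ek_eu_e\mathfrak e(2\xi_e/k_e)\le2\delta$.

Pair $\tau a$ with the other two terms, one state at a time. Let $\chi_s=q_s/(1+\bar y_s)^2$, the $\chi^2$ divergence of $\pi_u$ from $\pi_0$ at $s$. Then $\kappa\chi_s/k_{\min}\le1/9$ and $\sum_su_s\chi_s\le\frac43q$. Under $\pi_u$, the mean $\hat a_s$ and the variance of $a$ at $s$ both lie in $[0,\chi_s]$. This uses $\log t\le t-1$ and $t\log^2t\le(t-1)^2$.

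The range of $a$ at $s$ has length at most $\log(5/3)<1$. By the Gibbs variational formula and (S2), any action distribution $\pi$ at $s$ satisfies
$$\tau\,\mathbb E_\pi a-\tfrac\kappa4\mathrm{KL}(\pi\|\pi_u)\le\tau\hat a_s+\tfrac\kappa4\log\mathbb E_{\pi_u}e^{4\alpha(a-\hat a_s)}\le\tau\hat a_s+3\kappa\alpha^2\chi_s=:\beta_s.$$
Here $|\beta_s|\le\frac74|\alpha|\kappa\chi_s\le k_{\min}/4$. Maximizing over $f_s$ by (S1), state $s$ contributes at most
$$u_s\Big[3\kappa\alpha^2\chi_s+\tfrac{k_{\min}}4\mathfrak e(-4\beta_s/k_{\min})\Big]\le u_s\Big[3\kappa\alpha^2\chi_s+\frac{3\beta_s^2}{k_{\min}}\Big]\le4.1\,\kappa\alpha^2u_s\chi_s.$$
Thus $\Delta_\tau\le2\delta+5.5\,\kappa\alpha^2q$.

Next, (3) and (S2) give
$$K(u-\alpha w\|u)\le\sum_eu_eD_{\rm g}\Big(1-\frac\alpha{1+y_e}\,\Big\|\,1-\frac\alpha{1+\bar y_{s_e}}\Big)\le\tfrac34\big(\tfrac43\big)^3\alpha^2q\le2\alpha^2q,$$
because both arguments of $D_{\rm g}$ are at least $2/3$.

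Now take $\alpha>0$. The endpoints of the two KL intervals are
$$K(u\|w)\pm\frac{\Delta_{\pm\tau}}\tau\qquad\text{and}\qquad K(w\|u)\pm\frac{\Delta_0+\kappa K(u\mp\alpha w\|u)}\tau,$$
which proves the width bound. Finally,
$$K(u\|w)=\sum_ew_eD_{\rm g}(1+y_e\|1+\bar y_{s_e}),\qquad K(w\|u)=\sum_ew_e\frac{D_{\rm g}(1+\bar y_{s_e}\|1+y_e)}{1+\bar y_{s_e}},\tag{23}$$
and both are at least $q/4$ by (S2). ∎

### C.2 The Newton witness: part (a)

The Hessian of $J$ is positive definite and $D$ is injective, so (13) has a unique solution. It satisfies $x_e=-k_ey_e-d_e$. Put $\eta=\|y\|_\infty$, $u=w(1+y)$, $q=q(y)$ and
$$\nu=\sum_ew_e(k_ey_e^2+d_e^2)=-\langle\nabla J(w),wy\rangle\ge\kappa q.$$
By (23) and (S2), $B(u\|w)\le2\nu/3$. Hence $\mathcal E\ge J(w)-J(u)=\nu-B(u\|w)\ge\nu/3$.

With $\omega(t)=\log(1+t)-t$, the residual at $u$ is
$$\xi_e=k_e\omega(y_e)+\omega(y_e)-\omega(\bar y_{s_e}).$$
Since $|\omega'(t)|\le\frac43|t|$ for $|t|\le1/4$, we have $|\xi_e|\le\frac43\eta(k_e|y_e|/2+|d_e|)$. It follows that $|\xi_e|/k_e\le\frac83\epsilon^2<\frac12$. By Cauchy–Schwarz,
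$$\frac{\xi_e^2}{k_e}\le\frac{16}9\eta^2\Big(\frac14+\frac1{k_e}\Big)(k_ey_e^2+d_e^2).$$
So $\delta\le\frac{16}9\epsilon^2\nu\le\frac{16}3\epsilon^2\mathcal E$, while $q\le3\mathcal E/\kappa$. Lemma C.1 with $\alpha=\epsilon$ proves (a). ∎

### C.3 The cycle-corrected witness: part (b)

**Lemma C.2 (A Poincaré inequality on paths and cycles).** *In a deterministic module, take $g$ and $G$ as in (15). Set $g_\gamma=G_\dagger$ on the paths of the decomposition of $w$, and $g_\gamma=\min_{e\in\gamma}g_e$ on its cycles. Then*
$$\sum_\gamma\mu_\gamma\sum_{e\in\gamma}(g_e-g_\gamma)^2\le N^2\,\mathcal D(g,G).$$

*Proof.* Close each path by an extra edge from $\dagger$ to its start, carrying the value $G_\dagger$. Each $\gamma$ is now a cycle of $n\le N+1$ edges, one of which carries $g_\gamma$.

List its $2n$ state and edge values in cyclic order, and let $\mathcal D_\gamma$ be the sum of squared consecutive differences. Then $\sum_\gamma\mu_\gamma\mathcal D_\gamma=\mathcal D(g,G)$. The $j$th edge after the distinguished one is joined to it by arcs of $2j$ and $2(n-j)$ steps. Cauchy–Schwarz on both arcs gives
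$$(g_e-g_\gamma)^2\le\frac{2j(n-j)}n\mathcal D_\gamma.$$
These coefficients sum to $(n^2-1)/3\le N^2$. ∎

**Step 1: time reversal.** Set $\bar y_\dagger=0$. Conservation gives $b_s+\sum_{e:t_e=s}w_e=w_s$ and $\sum_{e:t_e=s}w_ey_e=w_s\bar y_s$. Expanding the squares,
$$\sum_ew_e(y_e-\bar y_{t_e})^2+\sum_sb_s\bar y_s^2=\|y\|_w^2-\sum_sw_s\bar y_s^2=q.$$
Hence $\mathcal D(y,\bar y)=2q$.

**Step 2: the corrected flow is nearly $we^y$.** We have $\eta\le1/10$. On $[-\eta,\eta]$, the function $\psi(t)=\mathfrak e(-t)$ takes values in $[0,\eta^2]$ and is $2\eta$-Lipschitz. Write $u'=w(1+y')$ and $1+y'=e^y+\zeta$. With $g=\psi(y)$ and $G=\psi(\bar y)$, equation (14) says
$$\zeta_e=\sum_{\gamma\ni e}\frac{\mu_\gamma}{w_e}(g_\gamma-g_e).$$
So $|\zeta_e|\le\eta^2$ and $y\le y'\le y+\eta^2$. Jensen's inequality, Lemma C.2 and Step 1 give
$$\|\zeta\|_w^2\le8N^2\eta^2q.$$
Since $y'=y+\psi(y)+\zeta$ and $q(\psi(y))\le4\eta^2q$,
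$$\big|\sqrt{q(y')}-\sqrt q\big|\le5N\eta\sqrt q\le\tfrac12\sqrt q.$$

**Step 3: the residual.** The residual at $u'$ is
$$\xi_e=(1+k_e)\big[\log(1+y'_e)-y_e\big]-\big[\log(1+\bar y'_{s_e})-\bar y_{s_e}\big].$$
The numbers $1+y'_e$, $e^{y_e}$, $1+\bar y'_s$ and $e^{\bar y_s}$ are all at least $0.9$. Taylor's theorem gives $0\le\overline{(e^y)}_s-e^{\bar y_s}\le q_s$. Therefore
$$|\xi_e|\le\tfrac{10}9(1+k_e)\big(|\zeta_e|+|\bar\zeta_{s_e}|+q_{s_e}\big).$$
In particular $|\xi_e|/k_e\le\frac{10}3\epsilon^2<\frac12$. Using $(1+k_e)^2/k_e\le\kappa\Gamma$ and $\sum_sw_sq_s^2\le\eta^2q$, we also get
$$\delta\le\big(\tfrac{10}9\big)^2\kappa\Gamma\,(2\sqrt8N+1)^2\eta^2q\le55\,\kappa N^2\epsilon^2q.$$

**Step 4: the widths.** Since $\Gamma\|y'\|_\infty^2\le(1.1\epsilon)^2\le1/16$, Lemma C.1 applies to $u'$ with $\alpha=N\epsilon$. Each KL interval has width at most $(220+11\cdot\frac94)N\epsilon q\le245N\epsilon q$. Its upper endpoint is at least $q(y')/4\ge q/16$. This proves (b) with $C=4000$. ∎

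## D Proofs of the bounds without a solve

Both proofs build a feasible comparison flow by rescaling the pieces of a flow decomposition.

### D.1 Proof of Theorem 5.1

Write $\tilde f=\tilde f^0=rw$ and $V=V(h)$. Each $m_s$ is an average of the $r_e$ at $s$. So $m_s\ge e^{-R}$ and $r_e/m_{s_e}\le e^{2R}$, and (S3) gives $I(\tilde f\|mw)\le(2+2R)V$. By (S4), every $f\ge0$ then satisfies
$$I(f\|mw)\le(3+2R)\,I(f\|\tilde f)+(4+4R)V.\tag{24}$$

**Step 1: a feasible flow near $\tilde f$.** Let $u=\sum_\gamma\mu_\gamma\rho_\gamma\mathbf 1_\gamma$, where $\rho_\gamma=1$ on paths and $\rho_\gamma=\min_{e\in\gamma}r_e$ on cycles. This flow is feasible, and $u\ge e^{-R}w$. The log-sum inequality, (S3) and Lemma C.2 give
$$I(u\|\tilde f)\le\sum_\gamma\mu_\gamma\sum_{e\in\gamma}D_{\rm g}(\rho_\gamma\|r_e)\le(2+R)N^2V.$$
By (19) and Lemma 3.1(iii), $B(u\|\tilde f)=B(u\|f^*)+B(f^*\|\tilde f)$. With (4), this yields
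$$I(u\|f^*)+I(f^*\|\tilde f)\le(2+R)\Gamma N^2V.\tag{25}$$

**Step 2: the bound on $K_{10}$.** By (3), (24) and (25),
$$K_{10}\le I(f^*\|mw)\le(10+11R+2R^2)\Gamma N^2V\le3(2+R)^2\Gamma N^2V.$$

**Step 3: the bound on $K_{01}$.** Take $\alpha=e^{-R}/2$ and $v=u-\alpha w$. Subtract (21) at $g=w$ from (21) at $g=f^*$, and drop nonnegative terms:
$$\alpha K_{01}\le K(u\|f^*)+K(v\|w).$$
For $a,p\ge2\alpha$, the integral in (S2) shows that $D_{\rm g}(a-\alpha\|p-\alpha)\le2D_{\rm g}(a\|p)$. Together with (3) and (24), this gives
$$K(v\|w)\le I(v\|(m-\alpha)w)\le2I(u\|mw)\le2(10+11R+2R^2)N^2V.$$
Bounding $K(u\|f^*)$ by (25), we obtain $\alpha K_{01}\le6(2+R)^2\Gamma N^2V$.

**Step 4: the converse.** At $h^*$ we have $r_e=f^*_e/w_e$ and $m_s=f^*_s/w_s$. By (3), $\sum_ew_eD_{\rm g}(r_e\|m_{s_e})=K_{10}$. Conservation of $w$ and $f^*$ gives the time-reversed identity
$$\sum_ew_eD_{\rm g}(r_e\|m_{t_e})+\sum_sb_sD_{\rm g}(1\|m_s)=\sum_ef_e^*\log r_e-\sum_sf_s^*\log m_s=K_{10}.$$
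The linear terms cancel here because $\sum_ew_em_{t_e}+\sum_sb_sm_s=\sum_ef_e^*+z$. Adding the two identities and using the left side of (S3) gives $V(h^*)\le2K_{10}$. ∎

### D.2 Proof of Theorem 5.2

The gradient $\nabla J(f^0)$ lies in the range of $D$. So $B(f\|f^0)-J(f)$ is constant over flows feasible for $b^1$, and $f^1$ minimizes $B(\cdot\|f^0)$ among them.

Decompose $f^0$ into simple paths and cycles. Multiply each path starting at $s$ by $b^1_s/b^0_s$, and leave the cycles unchanged. The result $u$ is feasible for $b^1$. Each path has at most $N$ edges, so the log-sum inequality gives $I(u\|f^0)\le N\sum_sD_{\rm g}(b^1_s\|b^0_s)$. By (4),
$$\kappa K(f^1\|f^0)\le B(f^1\|f^0)\le B(u\|f^0)\le(1+k_{\max})I(u\|f^0).$$
This is (17), and the hypotheses are symmetric in $0$ and $1$. Equation (18) follows from
$$\frac{D_{\rm g}(z\|z_0)}z+\frac{D_{\rm g}(z_0\|z)}{z_0}=\frac{(z-z_0)^2}{zz_0}.\qquad∎$$

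## E Verification of the examples

We prove Proposition 6.1. On the loop chain, write $k$ for the common value of $k_e$. Forward edges carry flow $z$. The optimal flow $F$ on a loop with count $c$ solves
$$k\log\frac Fc+\log\frac F{F+z}=0.\tag{26}$$
Thus every $F>0$ is optimal for some count, and $F/c\to1$ as $c\to\infty$. Potentials do not change the residual of a loop.

Suppose two flows have loop and forward values $(F_1,z_1)$ and $(F_0,z_0)$ at a state, with $F_0\to\infty$ and $F_1/F_0\to\rho$. That state's contribution to $K$ is
$$F_1\log\frac{1+z_0/F_0}{1+z_1/F_1}+z_1\log\frac{z_1(F_0+z_0)}{z_0(F_1+z_1)}\longrightarrow D_{\rm g}(z_1\|\rho z_0).\tag{27}$$

**(i)** Take $z=1$, optimal loop flow $F\to0$ and cached loop flow $F^{k+2}$. By (26), the loop residual is $x=(1+k)^2\log F+o(1)$. Hence
$$\min_h\Psi\ge kF^{k+2}\mathfrak e(x/k)\sim kF^{-1/k}\to\infty.$$
All three quantities in (5) are at most $B(w\|f^*)+B(f^*\|w)=-x(F-F^{k+2})$, which tends to zero.

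**(ii)** The old and new loop flows satisfy $F_0\sim M$ and $F_1\sim Me^\phi$. So $\min_h\Psi\ge\mathcal E\ge kD_{\rm g}(F_0\|F_1)\to\infty$, and (27) gives the KL limits. In (13), $y$ is zero on the exit edge and equals $k\phi/(k+(1+F_0)^{-1})$ on the loop.

**(iii)** Take $z=1$ and an exact fit with all loop counts equal to $M$. Multiply the counts at state $j$ by $e^{\phi_j}$, where $\phi_j=\min(j,N+1-j)/N$ for $0\le j\le N+1$. At the old optimal potential, $R\le1$ and
$$V=\sum_{j=0}^N\big(e^{\phi_j/2}-e^{\phi_{j+1}/2}\big)^2=O(1/N).$$
As $M\to\infty$, (27) gives $K_{10}\to\sum_j\mathfrak e(-\phi_j)\ge\frac12\sum_j\phi_j^2=\Omega(N)$.

**(iv)** Give every loop count $M\to\infty$, and change only the throughput. Then $\rho=1$ in (27). The two divergences tend to $ND_{\rm g}(z\|z_0)$ and $ND_{\rm g}(z_0\|z)$, which are the bounds in (17).

**(v)** Take one state with two actions of equal exposure and count $M\ge2$. Action $i\in\{1,2\}$ exits with probability $i/M$ and otherwise returns. Feasibility reads $f_1+2f_2=Mz$. By homogeneity, the optimum is $M\hat f(z)$, where $\hat f$ does not depend on $M$.

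If $\hat f(z)$ and $\hat f(z_0)$ had the same policy, they would be proportional. Subtracting their optimality conditions would give $k\log(z/z_0)+i\beta=0$ for $i=1,2$ and a single number $\beta$, which is impossible. The policies therefore differ, and both path KLs are positive constants times $M$. ∎
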